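\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ic}[1]{\llbracket #1\rrbracket}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\co}{co}

\title{How Hard Is It to Minimize the $\ell_0$ Pseudonorm\\ over a Capra-Convex Set?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Capra-convex sets were introduced as constraint sets for the minimization of the $\ell_0$ pseudonorm. We determine how many convex programs this minimization requires. Let the source norm be $\ell_p$, with $1<p\le\infty$ and conjugate exponent~$q$, and consider any closed convex cone of $\RR^n$ that contains a nonzero $k$-sparse vector. We give a deterministic algorithm that finds a unit vector of the cone within distance~$\delta$ of a $k$-sparse vector by solving at most $3n(C/\delta)^{q(k-1)}$ convex programs, instead of examining $\binom nk$ supports. Conversely, for $n\ge k\delta^{-q}$, every randomized algorithm needs on the order of $(c/\delta)^{qk}$ programs. Here $c$ and $C$ are absolute constants. For $p<\infty$, the algorithm also minimizes $\ell_0$ exactly, at a cost governed by the distances from the cone to sparser vectors. By contrast, exhaustive search is essentially unavoidable for nonconvex Capra-convex sets, and for the $\ell_1$ source norm. Up to equivalence, $\ell_1$ is the only symmetric source norm for which the convex case is intractable.
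\end{abstract}

\noindent{\small\textbf{Keywords}\quad $\ell_0$ pseudonorm; Capra-convex set; Oracle complexity; Fixed-parameter tractability; Helly-type theorem}

\section{Introduction}
\label{sec:introduction}

Finding a sparsest solution to convex constraints has long been known to be NP-hard~\cite{Natarajan}. Even over a linear subspace, approximating the least number~$k$ of nonzero components within a constant factor is NP-hard under randomized reductions~\cite{BGLR}. Polynomial-time methods therefore rely on assumptions such as restricted isometry or randomness~\cite{SWW,Demanet-Hand}, or else return supports larger than~$k$, by a factor that depends on a norm bound or on a condition number~\cite{SSZ,Axiotis-Sviridenko,LMW}. General methods that keep the sparsity~$k$ in dimension~$n$ take time $n^{\Theta(k)}$; we refer to~\cite{HIM,Gupte-Vaikuntanathan,PSZ} for algorithms and conditional lower bounds.

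Capra-convexity approaches the problem through the invariance of $\ell_0$ under scaling. Chancelier and De~Lara showed that, on the unit sphere of a suitable \emph{source norm}, $\ell_0$ coincides with a convex function~\cite{CDL21,CDL22}. A cutting plane method was built on this fact in~\cite{RCDLF}. Chancelier, De~Lara, Le~Franc and Rakotomandimby~\cite{CDLR} then characterized the Capra-convex sets, with the aim of minimizing $\ell_0$ over them. They found that these sets include all closed convex cones, that they may be nonconvex, and that they depend on the shape of the unit ball. Their work leaves open what this structure is worth computationally:
\begin{center}
how hard is it to minimize $\ell_0$ over a Capra-convex set?
\end{center}

We measure errors on the unit sphere, and we count the convex programs that an algorithm solves. For closed convex cones, the Euclidean source norm and accuracy~$\delta$, the answer in high dimension is $(\Theta(1)/\delta)^{2k}$, up to a factor linear in~$n$. Thus the exponent of the dimension no longer depends on~$k$, although the support is not enlarged and nothing more is assumed on the cone. We know of no published bound of the form $f(k,\delta)\,n^{O(1)}$ for this problem, even for linear subspaces. The closest result in spirit is due to Barak, Kothari and Steurer~\cite{BKS}, who use the same relative error to find nearly rank-one matrices in a subspace in subexponential time.

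The paper is organized as follows. First, we gather background in the rest of~\S\ref{sec:introduction}. Second, in~\S\ref{sec:complexity}, we state the main results and describe the algorithm. Third, in~\S\ref{sec:examples}, we give examples and consequences, among which a Helly-type theorem. The longer proofs are in Appendix~\ref{sec:proofs}.

\subsection{Background on Capra-convex sets}
\label{sec:background}

Let $\norm{\cdot}$ be a norm on $\RR^n$, the source norm, with unit ball~$\mathbb B$ and unit sphere~$\mathbb S$. The radial projection is given by $\varrho(x)=x/\norm{x}$ for $x\neq0$ and $\varrho(0)=0$. The Capra (constant along primal rays) coupling is $(x,y)\mapsto\langle\varrho(x),y\rangle$. A set is \emph{Capra-convex} when its indicator function equals its biconjugate for this coupling. With a set $K\subseteq\RR^n$, we associate the compact convex set
\[
H_K=\overline{\co}\bigl(\varrho(K)\bigr).
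\]
It is proved in~\cite[\S2.1]{CDLR} that $K$ is Capra-convex if and only if $K$ is a cone and $\varrho(K)=H_K\cap(\mathbb S\cup\{0\})$. We use two consequences, also from~\cite[\S2.1 and Appendix~A]{CDLR}.
\begin{itemize}
\item Every closed convex cone $K$ is Capra-convex, and $H_K=K\cap\mathbb B$.
\item If $\mathbb B$ is rotund, as for $\ell_p$ with $1<p<\infty$, every closed cone is Capra-convex.
\end{itemize}
All our cones contain the origin, and we minimize $\ell_0$ over their nonzero points.

\subsection{Sparse and nearly sparse vectors}

We write $\ic{1,n}=\{1,\dots,n\}$, $\supp x=\{i: x_i\ne0\}$ and $\ell_0(x)=|\supp x|$. A vector is \emph{$k$-sparse} if $\ell_0(x)\le k$. For $I\subseteq\ic{1,n}$, with complement~$I^c$, the vector $x_I$ agrees with $x$ on~$I$ and vanishes elsewhere. Throughout, $1\le k\le n$ and $1/p+1/q=1$.

\begin{definition}
A vector $x$ is \emph{$(k,\delta)$-sparse} if $x\neq0$ and $\norm{x_{I^c}}\le\delta\norm{x}$ for some set $I$ with $|I|\le k$. The \emph{gaps} of a closed cone $K\neq\{0\}$ are the numbers
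\[
\gamma_r(K)=\min\bigl\{\norm{x_{I^c}} : x\in K\cap\mathbb S,\ |I|\le r\bigr\}\in[0,1],\qquad r\ge1 .
\]
By convention, $\gamma_r(\{0\})=1$.
\end{definition}

For an $\ell_p$ source norm, a nonzero $x$ is $(k,\delta)$-sparse exactly when $\varrho(x)$ lies within distance~$\delta$ of the sublevel set $\{\ell_0\le k\}$. By compactness, $\gamma_r(K)>0$ if and only if $K$ has no nonzero $r$-sparse point.

\section{The complexity of minimizing $\ell_0$}
\label{sec:complexity}

In~\S\ref{sec:main}, we define the complexity and state our main results. Then, in~\S\ref{sec:algorithm}, we describe the algorithm. Finally, in~\S\ref{sec:role}, we examine the roles of convexity and of the source norm.

\subsection{Definition and main results}
\label{sec:main}

\paragraph{Definition of the complexity.}
A Capra-convex set $K$ is described by the convex set~$H_K$. In the tradition of~\cite{Nemirovski-Yudin}, we give access to $H_K$ through an oracle.

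\begin{definition}
\label{de:complexity}
An \emph{oracle} for $K$ receives a lower semicontinuous convex function $f\colon\RR^n\to\RR\cup\{+\infty\}$ and returns a minimizer of $f$ over~$H_K$.

We denote by $N(n,k,\delta)$ the least $N$ for which some randomized algorithm, making at most $N$ calls, has the following property. For every closed convex cone $K\subseteq\RR^n$ containing a nonzero $k$-sparse vector, and every oracle for~$K$, it returns a $(k,\delta)$-sparse point of $K$ with probability at least~$1/2$.

We define $N_{\mathrm{all}}(n,k,\delta)$ likewise, with all Capra-convex sets containing~$0$ in place of closed convex cones.
\end{definition}

A call with a linear function evaluates the Capra conjugate of the indicator function of~$K$. When $K$ is convex, one call solves, after rescaling, any convex program over $K$ with bounded feasible set. Our lower bounds hold against this strong oracle. Our algorithm only minimizes $\ell_p$ norms over the intersection of $K$ with a polytope.

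\paragraph{Main results.}
Our principal result is the following two-sided estimate. We have not tried to optimize the numerical constants.

\begin{theorem}
\label{th:main}
Let the source norm be $\ell_p$ with $1<p\le\infty$, let $0<\delta<1$, and set $M=\min\{1/\delta,\,(n/k)^{1/q}\}$. Then
\begin{equation}
\frac12\Bigl(\frac{M}{5000}\Bigr)^{qk}-1\;\le\; N(n,k,\delta)\;\le\;3n\,(1000\,M)^{q(k-1)} .
\label{eq:main}
\end{equation}
The upper bound is achieved by a deterministic algorithm.
\end{theorem}

In words, each nonzero component costs a factor of order $\min\{\delta^{-q},n/k\}$. The upper bound follows from a more precise statement, which covers all the sparse points of the cone at once and adapts to its geometry.

\begin{theorem}
\label{th:algorithm}
Let the source norm be $\ell_p$ with $1<p<\infty$, let $K$ be a closed convex cone, and let $0\le\delta<1$. Assume that $\delta_r=\max\{\delta,\gamma_r(K)\}$ is positive for $1\le r<k$. The algorithm of~\S\ref{sec:algorithm}, which does not know the gaps, makes at most
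\begin{equation}
3n\prod_{r=1}^{k-1}\Bigl(\frac{1000}{\delta_r}\Bigr)^{q}
\label{eq:calls}
\end{equation}
calls. It returns a list of pairs $(I,x)$ such that
\begin{itemize}
\item[$(i)$] each pair satisfies $x\in K\setminus\{0\}$, $|I|\le k$ and $\norm{x_{I^c}}_p\le\delta\norm{x}_p$;
\item[$(ii)$] for every nonzero $k$-sparse $\bar x\in K$, some pair satisfies $I\subseteq\supp\bar x$.
\end{itemize}
\end{theorem}

By $(ii)$, one list serves every objective that is a nondecreasing function of the support, such as a weighted or a group cardinality. The best listed set $I$ has a value no larger than that of any nonzero $k$-sparse point of~$K$. The case $\delta=0$ gives exact minimization.

\begin{corollary}[exact minimization]
\label{co:exact}
Let the source norm be $\ell_p$ with $1<p<\infty$, let $K\ne\{0\}$ be a closed convex cone, and let $k^\star=\min_{K\setminus\{0\}}\ell_0$. With no prior knowledge of $k^\star$ or of the gaps, one can compute $k^\star$, all optimal supports, and a minimizer for each of them, with at most
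\[
4n\prod_{r=1}^{k^\star-1}\Bigl(\frac{1000}{\gamma_r(K)}\Bigr)^{q}
\]
calls. This quantity also bounds the number of optimal supports.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:algorithm} with $\delta=0$ and $k=1,2,\dots$, until the list is nonempty. By $(i)$ and $(ii)$, this happens at $k=k^\star$. Then $(i)$ forces $I=\supp x$ and $|I|=k^\star$ for each pair, and $(ii)$ shows that every optimal support is listed. The bounds~\eqref{eq:calls} grow by a factor at least $1000$ with~$k$, so their sum is as stated. Each listed pair comes from its own call.
\end{proof}

\subsection{The algorithm}
\label{sec:algorithm}

Let $1<p<\infty$. The algorithm guesses the components of a sparse solution one at a time, each up to a factor~$2$, and it drops the guesses that collect too little weight. We set
\[
\DD=\{\pm1,\pm\tfrac12,\pm\tfrac14,\dots\},\qquad
\kappa(a,b)=\min\bigl\{|a/b|,|b/a|\bigr\}^{1/4},\qquad
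\tau=19^{-q(k-1)} .
\]
For every $a\in\DD$, we have
\begin{equation}
\sum_{b\in\DD}\kappa(a,b)\le 2\,\frac{1+2^{-1/4}}{1-2^{-1/4}}<24 .
\label{eq:kernel}
\end{equation}
A \emph{state} is a pair $(u,j)$ with $u\in(\DD\cup\{0\})^n$ and $j\in\supp u$. The vector $u$ holds the guesses, and $j$ is the last index guessed. The \emph{layer} of the state is~$\ell_0(u)$. With $I=\supp u$, the convex program of the state is
\begin{equation}
\min\bigl\{\norm{x_{I^c}}_p \;:\; x\in K,\ \ \norm{x}_1\le k,\ \ x_i/u_i\ge1/2\ \text{ for all } i\in I\bigr\}.
\label{eq:program}
\end{equation}

\medskip\noindent\textbf{Initialization.} Give weight $W=1$ to the $2n$ states $(\pm e_j,j)$, where $(e_j)$ is the canonical basis, and weight $0$ to all other states.

\medskip\noindent\textbf{Iteration.} For $r=1,\dots,k$, and for each state $(u,j)$ of layer $r$ with $W(u,j)\ge\tau$, solve~\eqref{eq:program}. If it is feasible, let $x$ be the solution returned and $t=\norm{x_{I^c}}_p$.
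\begin{itemize}
\item If $t\le\delta\norm{x}_p$, add $(I,x)$ to the list.
\item If $t>\delta\norm{x}_p$ and $r<k$, \emph{expand} the state: for all $i\notin I$ and $b\in\DD$, increase $W(u+be_i,i)$ by
\begin{equation}
W(u,j)\,\alpha_i\,\kappa(u_j,b),\qquad\text{where}\quad
\alpha_i=\Bigl(\frac{|x_i|}{t}\Bigr)^{p}\Bigl(\frac{\norm{u}_p}{t}\Bigr)^{q}.
\label{eq:update}
\end{equation}
\end{itemize}

Although $\DD$ is infinite, only finitely many values of $b$ matter. Indeed, $(u+be_i,i)$ receives weight only from the states $(u,j)$ with $j\in\supp u$, and $\kappa(u_j,b)$ decays geometrically along~$\DD$. The number of weights that must be computed, per call, is polynomial in $n$ and in the logarithm of~\eqref{eq:calls}. For $p=2$ and a polyhedral cone, each call is a convex quadratic program.

Guessing a largest component is the starting point of~\cite{SWW,Demanet-Hand}, and growing supports according to a residual recalls randomized matching pursuit~\cite{Elad-Yavneh}. The difficulty here comes from scale invariance. The stopping test compares $t$ with $\norm{x}_p$, which may stay much smaller than the norm of the sparse solution for many steps. Bounding each step separately then loses a factor~$k^{\Theta(k)}$. We avoid this loss by summing over all the orders in which a support can be discovered (Lemma~\ref{le:orderings}).

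\subsection{The roles of convexity and of the source norm}
\label{sec:role}

Theorem~\ref{th:main} leaves out the nonconvex Capra-convex sets and the $\ell_1$ source norm. In both cases, the exponent of $n$ is at least a quantity that tends to $k$ as $\delta\to0$.

\begin{proposition}
\label{pr:hard}
Let $n\ge2k$.
\begin{itemize}
\item[$(i)$] For the source norm $\ell_p$ with $1<p<\infty$, and $0<\delta\le1/2$, we have
\[
N_{\mathrm{all}}(n,k,\delta)\ge\tfrac12e^{-k}\lfloor n/k\rfloor^{(1-(2\delta)^p)k}-1 .
\]
\item[$(ii)$] For the source norm $\ell_1$, and $0<\delta\le1/5$, we have
\[
N(n,k,\delta)\ge\tfrac12e^{-k}\lfloor n/k\rfloor^{(1-5\delta)k}-1 .
\]
\end{itemize}
\end{proposition}

Rotundity is central in the description of Capra-convex sets in~\cite{CDLR}, but it does not govern tractability, since Theorem~\ref{th:main} covers~$\ell_\infty$. The next result identifies the relevant property. A norm on finitely supported real sequences is \emph{symmetric} if $\norm{e_1}=1$ and if it is invariant under permutations and sign changes of the components. It induces a source norm on every~$\RR^n$.

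\begin{corollary}[symmetric source norms]
\label{co:symmetric}
For a symmetric norm, the following assertions are equivalent:
\begin{itemize}
\item[$(i)$] the norm is not equivalent to the $\ell_1$ norm;
\item[$(ii)$] there is a function $f$ such that $N(n,k,\delta)\le f(k,\delta)\,n$ for all $n$, $k$ and $0<\delta<1$;
\item[$(iii)$] there are a function $f$ and a constant $d$ such that $N(n,k,\delta)\le f(k,\delta)\,n^d$ for all $n$, $k$ and $0<\delta<1$.
\end{itemize}
\end{corollary}

\section{Examples and consequences}
\label{sec:examples}

We consider explicitly given cones in~\S\ref{sec:explicit}, and intersections of cones in~\S\ref{sec:helly}.

\subsection{Linear systems and polyhedral cones}
\label{sec:explicit}

It is observed in~\cite[\S2.2]{CDLR} that the conical hull of an affine space is in general not Capra-convex. Once an error $\delta$ is allowed, one can work with its closure.

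\begin{example}
Let $p=2$ and $0<\delta<1/2$, and suppose that the system $Ax=b$, with $b\ne0$, has a $k$-sparse solution. On the cone $K=\{x: Ax\in\RR_+b\}$, the algorithm finds a pair $(I,x)$ with at most $3n(1000/\delta)^{2(k-1)}$ quadratic programs. If $Ax\ne0$, we rescale~$x$. If $Ax=0$, we add a large multiple of $x$ to any solution. In both cases, we get $z$ with $Az=b$ and $\norm{z_{I^c}}_2\le2\delta\norm{z}_2$. With $E=Az_{I^c}z_I^{\top}/\norm{z_I}_2^2$, the $k$-sparse vector $z_I$ satisfies
\[
(A+E)z_I=b,\qquad \norm{E}_{\mathrm{op}}\le\frac{2\delta}{1-2\delta}\,\norm{A}_{\mathrm{op}} .
\]
Hence $\delta$ controls the backward error on the matrix, whatever the matrix. It does not control the residual relative to~$\norm{b}_2$.
\end{example}

The exponent $q$ is not an artifact of the oracle model. The strong exponential time hypothesis (SETH) implies that, for every $\varepsilon>0$, the satisfiability of CNF formulas in $V$ variables cannot be decided in time $2^{(1-\varepsilon)V}$ times a polynomial. We use the variable splitting of P\u{a}tra\c{s}cu and Williams~\cite{Patrascu-Williams}.

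\begin{proposition}
Assume SETH, let the source norm be $\ell_p$ with $1<p\le\infty$, and let $0<\varepsilon<q$. Consider cones that contain a nonzero $k$-sparse vector and are given by rational linear inequalities of total size~$L$. No deterministic algorithm finds a $(k,\delta)$-sparse point in every such cone in time $f(k)\,\delta^{-(q-\varepsilon)k}L^{O(1)}$.
\end{proposition}

\begin{proof}
Split the $V$ variables of a formula into $k$ blocks of size at most $\lceil V/k\rceil$. Take one coordinate for each assignment of each block, so that $n\le k2^{\lceil V/k\rceil}$. Let $K$ be the set of $x\ge0$ such that all blocks have the same sum~$s$ and, for each clause, the coordinates of the partial assignments satisfying it sum to at least~$s$. A satisfying assignment gives a nonzero $k$-sparse point of~$K$.

Take $1/\delta=\lceil2kn^{1/q}\rceil$. Let $x\in K$ be $(k,\delta)$-sparse, scaled so that $s=1$, and let $I$ index its $k$ largest components. Then $\norm{x_{I^c}}_1\le n^{1/q}\delta k<1$. So $I$ meets every block, hence exactly once, and the resulting assignment satisfies every clause. The supposed algorithm would thus decide satisfiability in time $2^{(1-\varepsilon/q+O(1/k))V}$ times a polynomial. For a large fixed~$k$, this contradicts SETH.
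\end{proof}

\subsection{A Helly-type theorem for sparse vectors}
\label{sec:helly}

Oracle complexity is closely tied to Helly numbers in mixed-integer optimization~\cite{Basu}. Our results also have a purely geometric counterpart. Let $h(n,k,\delta)$ be the least $h$ with the following property: if every $h$ or fewer members of a finite family of closed convex cones of $\RR^n$ share a nonzero $k$-sparse vector, then all the members share a $(k,\delta)$-sparse vector.

\begin{corollary}
\label{co:helly}
Let the source norm be $\ell_p$ with $1<p<\infty$, and let $0<\delta<1$. Then
\[
h(n,k,\delta)\le3n^2(1000/\delta)^{q(k-1)} .
\]
If $n\ge k\delta^{-q}$, then $h(n,k,\delta)\ge(5000\,\delta)^{-qk}$.
\end{corollary}

\section{Conclusion}

We have determined the number of convex programs needed to minimize $\ell_0$ over a closed convex cone, with accuracy $\delta$ on the $\ell_p$ sphere. For $p>1$ and in high dimension, it is $(\Theta(1)/\delta)^{qk}$, up to a factor linear in~$n$. Capra-convexity of the constraint set alone does not give such a bound. Ordinary convexity does, for every symmetric source norm that is not equivalent to~$\ell_1$. We leave open the best constants in~\eqref{eq:main} and the exact dependence on~$n$.

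\appendix
\section{Appendix: proofs}
\label{sec:proofs}

\subsection{Generic lemmas}

The first lemma drives the upper bound. Its proof uses the classical representation of the Plackett--Luce distribution on orderings by exponential variables~\cite{Plackett,Yellott}. Given positive numbers $\mu_i$ and a sequence $\sigma=(i_1,\dots,i_r)$ of distinct indices, we set
\begin{equation}
v(\sigma)=\prod_{s=2}^{r}\frac{\mu_{i_s}}{\mu_{i_1}+\dots+\mu_{i_{s-1}}}\,
\max\Bigl\{\frac{\mu_{i_s}}{\mu_{i_{s-1}}},\frac{\mu_{i_{s-1}}}{\mu_{i_s}}\Bigr\}^{1/4}.
\label{eq:v}
\end{equation}

\begin{lemma}
\label{le:orderings}
Let $S$ be a finite set, let $0<\mu_i\le1$ for $i\in S$, and let $i_1\in S$ satisfy $\mu_{i_1}=1$. The sum of $v(\sigma)$ over all sequences $\sigma$ of distinct elements of $S$ that start with $i_1$ is at most $19^{|S|-1}$.
\end{lemma}

\begin{proof}
Fix $J\subseteq S$ with $i_1\in J$ and $|J|=r$. We show that the orderings of $J$ starting with $i_1$ contribute at most $18^{r-1}$. The lemma then follows from the binomial formula. The case $r=1$ is clear, so let $r\ge2$.

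Let $(E_i)_{i\in J}$ be independent exponential variables of mean~$1$. For an ordering $\sigma=(i_1,\dots,i_r)$, consider the event
\[
\Omega_\sigma=\bigl\{E_{i_r}/\mu_{i_r}<\dots<E_{i_1}/\mu_{i_1}\bigr\}.
\]
These events are disjoint. The variable $E_i/\mu_i$ is exponential with rate~$\mu_i$, so lack of memory gives $\mathbb P(\Omega_\sigma)=\prod_{s=1}^r\mu_{i_s}/(\mu_{i_1}+\dots+\mu_{i_s})$. Shifting the denominators, we get
\begin{equation}
\prod_{s=2}^{r}\frac{\mu_{i_s}}{\mu_{i_1}+\dots+\mu_{i_{s-1}}}
=\frac{\sum_{i\in J}\mu_i}{\mu_{i_1}}\,\mathbb P(\Omega_\sigma)\le r\,\mathbb P(\Omega_\sigma).
\label{eq:shift}
\end{equation}

We turn to the other factors in~\eqref{eq:v}. Set $\theta_s=\mu_{i_{s-1}}/\mu_{i_s}$. Since $\prod_s\theta_s=1/\mu_{i_r}\ge1$, we have $\prod_s\max\{1,1/\theta_s\}\le\prod_s\max\{1,\theta_s\}$. On $\Omega_\sigma$, we have $\theta_s<E_{i_{s-1}}/E_{i_s}$, hence $\max\{1,\theta_s\}\le\max\{1,E_{i_{s-1}}\}\max\{1,1/E_{i_s}\}$. Therefore, on~$\Omega_\sigma$,
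\[
\prod_{s=2}^r\max\{\theta_s,1/\theta_s\}^{1/4}
\le\prod_{s=2}^r\max\{1,\theta_s\}^{1/2}
\le Z:=\prod_{i\in J}\max\{E_i,1/E_i\}^{1/2}.
\]
With~\eqref{eq:shift}, this gives $v(\sigma)\le r\,\mathbb E[Z\mathbf 1_{\Omega_\sigma}]$. Summing over the orderings, we obtain at most
\[
r\,\mathbb E[Z]\le r\bigl(\Gamma(3/2)+\Gamma(1/2)\bigr)^r\le r3^r\le18^{r-1}.\qedhere
\]
\end{proof}

The second lemma is an adversary argument. Its segment condition is akin to that of the hiding sets of Kaibel and Weltge~\cite{Kaibel-Weltge}.

\begin{lemma}
\label{le:adversary}
Let $\cF$ be a finite set of nonzero vectors, and let $K_0$ and $K_x\supseteq K_0$, for $x\in\cF$, be cones. Assume that, for all distinct $x,x'\in\cF$,
\begin{itemize}
\item[$(a)$] every segment from a point of $H_{K_x}$ to a point of $H_{K_{x'}}$ meets $H_{K_0}$;
\item[$(b)$] $K_x\cap K_{x'}$ has no $(k,\delta)$-sparse point.
\end{itemize}
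If an algorithm making at most $N$ calls finds a $(k,\delta)$-sparse point in each $K_x$, for every oracle and with probability at least~$1/2$, then $N\ge|\cF|/2-1$.
\end{lemma}

\begin{proof}
For each query $f$, fix a minimizer $z_f$ of $f$ over $H_{K_0}$. This point minimizes $f$ over $H_{K_x}$ for all $x\in\cF$ but at most one. Otherwise, $f<f(z_f)$ would hold at both ends of a segment as in~$(a)$, hence on the whole segment, hence at a point of~$H_{K_0}$. We choose for $K_x$ an oracle that answers $z_f$ whenever this answer is valid.

Fix the random choices of the algorithm and run it with the answers~$z_f$. For all $x\in\cF$ but at most~$N$, this is also its run on~$K_x$. By~$(b)$, the output of this run is correct for at most one~$x$. So the algorithm succeeds on at most $N+1$ of the cones. Averaging over the random choices gives $|\cF|/2\le N+1$.
\end{proof}

We now construct the hard families. For an integer $Q\ge2$ and $0<\eta\le1$, a Hamming ball of radius $\eta k$ in $\ic{1,Q}^k$ has at most
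\[
Q^{\eta k}\sum_{j\le\eta k}\binom kj\le Q^{\eta k}\eta^{-\eta k}(1+\eta)^k\le(eQ/\eta)^{\eta k}
\]
points. The greedy argument of Gilbert and Varshamov therefore gives a code of at least $Q^k(eQ/\eta)^{-\eta k}$ words, any two of which differ in more than $\eta k$ positions.

We stack several such codes, as in multilevel coding~\cite{Imai-Hirakawa}. Let $T\ge1$ satisfy $kQ^T\le n$, and let $\cC_1,\dots,\cC_T$ be codes as above, with parameters $\eta_1,\dots,\eta_T$. We label $kQ^T$ of the coordinates by $\ic{1,k}\times\ic{1,Q}^T$. With words $c^1\in\cC_1,\dots,c^T\in\cC_T$, we associate the $0$--$1$ vector with support
\[
\bigl\{(a,c^1_a,\dots,c^T_a): a\in\ic{1,k}\bigr\}.
\]
These vectors have exactly $k$ ones. They form the \emph{code family}~$\cF$, and
\begin{equation}
|\cF|\ge Q^{Tk}\prod_{l=1}^T(eQ/\eta_l)^{-\eta_lk}.
\label{eq:size}
\end{equation}

\begin{lemma}
\label{le:code}
Let the source norm be $\ell_p$ with $1\le p\le\infty$, and let $\cF$ be a code family with
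\begin{equation}
\sum_{l=1}^T\frac{\delta\,Q^{(T-l+1)/q}}{\eta_l}<\frac14 .
\label{eq:condition}
\end{equation}
\begin{itemize}
\item[$(i)$] For every $(k,\delta)$-sparse $z\in\co\cF$, some $x_z\in\cF$ has a coefficient larger than $1/2$ in every expression of $z$ as a convex combination of~$\cF$.
\item[$(ii)$] We have $N(n,k,\delta)\ge|\cF|/2-1$.
\end{itemize}
\end{lemma}

\begin{proof}
$(i)$ Choose $I$ with $|I|\le k$ and $\norm{z_{I^c}}_p\le\delta\norm{z}_p\le\delta k^{1/p}$. Define $\cF_0=\cF$ and
\[
\cF_l=\bigl\{x\in\cF_{l-1}: |\supp x\setminus I|\le\eta_lk/2\bigr\},\qquad l\in\ic{1,T}.
\]
The supports of two members of $\cF_l$ each have at least $k-\eta_lk/2$ elements in~$I$, so they share at least $k-\eta_lk$ elements. Their words $c^l$ then differ in at most $\eta_lk$ positions, and are therefore equal. As the sets $\cF_l$ decrease, all members of $\cF_l$ have the same words $c^1,\dots,c^l$. In particular, $|\cF_T|\le1$. Moreover, the supports of the members of $\cF_{l-1}$ lie in a common set $U_l$ of at most $kQ^{T-l+1}$ coordinates.

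Let $z=\sum_x\nu(x)x$, where $\nu$ is a probability on~$\cF$. By H\"older's inequality,
\[
\frac{\eta_lk}{2}\,\nu(\cF_{l-1}\setminus\cF_l)
\le\sum_{x\in\cF_{l-1}}\nu(x)\,|\supp x\setminus I|
\le\sum_{i\in U_l\setminus I}z_i
\le|U_l|^{1/q}\,\delta k^{1/p}
\le\delta k\,Q^{(T-l+1)/q}.
\]
Dividing by $\eta_lk/2$, summing over $l$ and using~\eqref{eq:condition}, we get $\nu(\cF_T)>1/2$. The set $\cF_T$ does not depend on~$\nu$, so we take for $x_z$ its only element.

$(ii)$ Let $K_0$ be the set of nonnegative combinations of the sums $x+x'$ of two distinct members of~$\cF$. Let $K_x=K_0+\RR_+x$. This is a closed convex cone containing the $k$-sparse vector~$x$.

Let $x\ne x'$, and let $y=z+\lambda x$ and $y'=z'+\lambda'x'$, with $z,z'\in K_0$ and $\lambda,\lambda'\ge0$. If $\lambda=\lambda'=0$, then $y\in K_0$. Otherwise,
\[
\frac{\lambda'y+\lambda y'}{\lambda+\lambda'}=\frac{\lambda'z+\lambda z'+\lambda\lambda'(x+x')}{\lambda+\lambda'}\in K_0 .
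\]
Since $H_K=K\cap\mathbb B$ for these cones and $\mathbb B$ is convex, condition $(a)$ of Lemma~\ref{le:adversary} holds. Taking $y=y'$ shows that $K_x\cap K_{x'}=K_0$. A nonzero point of $K_0$ is a positive multiple of a convex combination of $\cF$ whose coefficients are all at most~$1/2$. By~$(i)$, it is not $(k,\delta)$-sparse. So $(b)$ holds, and Lemma~\ref{le:adversary} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{th:algorithm}}

\begin{proof}
Every feasible point of~\eqref{eq:program} satisfies $\norm{x}_p\ge\norm{u}_p/2>0$. Hence $(i)$ holds by construction.

\medskip\noindent$\bullet$ \emph{Number of calls.} Let $W_r$ be the total weight of layer~$r$, so that $W_1=2n$. At an expanded state of layer~$r$, we have $t\ge\delta_r\norm{x}_p\ge\delta_r\norm{u}_p/2$. Thus $\sum_{i\notin I}\alpha_i=(\norm{u}_p/t)^q\le(2/\delta_r)^q$. With~\eqref{eq:kernel}, we get $W_{r+1}\le(48/\delta_r)^qW_r$. Layer $r$ causes at most $W_r/\tau$ calls. As $\delta_r\le1$, the total is at most
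\[
19^{q(k-1)}\cdot2n\cdot\frac{48}{47}\prod_{r=1}^{k-1}\Bigl(\frac{48}{\delta_r}\Bigr)^q ,
\]
which is smaller than~\eqref{eq:calls}, since $19\cdot48=912$.

\medskip\noindent$\bullet$ \emph{The tree of correct guesses.} To prove~$(ii)$, let $\bar x\in K$ be nonzero and $k$-sparse, with support~$S$. Suppose that no listed pair has $I\subseteq S$.

We scale $\bar x$ so that $\norm{\bar x}_\infty=1$, and we fix $i_1$ with $|\bar x_{i_1}|=1$. Let $\bar u$ be the vector with support $S$ such that $\bar u_i\in\DD$ and $1/2<\bar x_i/\bar u_i\le1$ for $i\in S$. Set $\mu_i=|\bar u_i|^p$, so that $0<\mu_i\le1=\mu_{i_1}$ on~$S$.

We call \emph{chain} a sequence $\sigma=(i_1,\dots,i_r)$ of distinct elements of $S$ that starts with~$i_1$. Its state is $\omega(\sigma)=(\bar u_I,i_r)$, where $I=\{i_1,\dots,i_r\}$. The vector $\bar x$ is feasible for the program~\eqref{eq:program} of this state. If $W(\omega(\sigma))\ge\tau$, the program is solved, and our supposition gives $t>\delta\norm{x}_p\ge0$. As $t\le\norm{\bar x_{I^c}}_p$, we get $I\ne S$. Hence $r<k$, and the state is expanded.

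We define a finite tree of chains, with root~$(i_1)$. A node $\sigma$ with $W(\omega(\sigma))<\tau$ is a leaf. Any other node has the children $(\sigma,i)$, for $i\in S\setminus I$. For a node~$\sigma$, let $w(\sigma)$ be the product of the factors $\alpha_{i_s}\kappa(\bar u_{i_{s-1}},\bar u_{i_s})$ of~\eqref{eq:update} along the path from the root. By induction on the layer, the sum of $w(\sigma)$ over the nodes with a given state is at most the weight of that state. The number of states of chains is at most
\[
\sum_{i_1\in I\subseteq S}|I|\le\sum_{i_1\in I\subseteq S}2^{|I|-1}\le3^{k-1},
\]
where the sums are over~$I$. Consequently,
\begin{equation}
\sum_{\sigma\text{ leaf}}w(\sigma)<3^{k-1}\tau .
\label{eq:leaves}
\end{equation}

\medskip\noindent$\bullet$ \emph{The optimality condition.} Let $\sigma$ be a node that is not a leaf, and let $x$, $t$ and $\alpha_i$ be those of its state. The point $x$ minimizes the differentiable function $y\mapsto\norm{y_{I^c}}_p^p$ over a convex set that contains~$\bar x$. The derivative at $x$ in the direction $\bar x-x$ is therefore nonnegative, which yields
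\[
t^p\le\sum_{i\notin I}|x_i|^{p-1}|\bar x_i|\le\sum_{i\in S\setminus I}|x_i|^{p-1}|\bar u_i| .
\]
Since $\alpha_i^{1/q}=|x_i|^{p-1}\norm{\bar u_I}_p/t^p$ and $\norm{\bar u_I}_p^p=\sum_{j\in I}\mu_j$, this reads
\[
\sum_{i\in S\setminus I}\alpha_i^{1/q}\Bigl(\frac{\mu_i}{\sum_{j\in I}\mu_j}\Bigr)^{1/p}\ge1 .
\]
Set $\Phi=w^{1/q}v^{1/p}$, with $v$ given by~\eqref{eq:v}. From $\sigma$ to its child $(\sigma,i)$, the number $w$ is multiplied by $\alpha_i\kappa$, and $v$ by $\kappa^{-p}\mu_i/\sum_{j\in I}\mu_j$, where $\kappa=\kappa(\bar u_{i_r},\bar u_i)\le1$. As $\kappa^{1/q-1}\ge1$, we obtain
\[
\Phi(\sigma)\le\sum_{i\in S\setminus I}\Phi(\sigma,i).
\]

\medskip\noindent$\bullet$ \emph{The contradiction.} At the root, $\Phi=1$. We iterate the last inequality down to the leaves. Then we apply H\"older's inequality, \eqref{eq:leaves} and Lemma~\ref{le:orderings}:
\begin{align*}
1\le\sum_{\sigma\text{ leaf}}\Phi(\sigma)
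&\le\Bigl(\sum_{\sigma\text{ leaf}}w(\sigma)\Bigr)^{1/q}\Bigl(\sum_{\sigma\text{ leaf}}v(\sigma)\Bigr)^{1/p}\\
&<\bigl(3^{k-1}\tau\bigr)^{1/q}\,19^{(k-1)/p}=(3/19)^{(k-1)/q}\le1 .
\end{align*}
This contradiction proves~$(ii)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
\label{sec:proof_main}

\begin{proof}
$\bullet$ \emph{Upper bound.} Suppose first that $M=1/\delta$. For $p<\infty$, we apply Theorem~\ref{th:algorithm}. For $p=\infty$, we run the algorithm with a finite exponent $p'$ and accuracy $\delta'=\delta n^{-1/p'}$. Its programs have bounded feasible sets, so each is still one call. A listed pair satisfies
\[
\norm{x_{I^c}}_\infty\le\norm{x_{I^c}}_{p'}\le\delta'\norm{x}_{p'}\le\delta\norm{x}_\infty .
\]
As $p'\to\infty$, the bound on the number of calls tends to $3n(1000/\delta)^{k-1}$. The number of calls is an integer, so it is at most this limit for large~$p'$.

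Suppose now that $M=(n/k)^{1/q}$. For each set $I$ of size~$k$, each $j\in I$ and each sign, one call tests whether $K$ has a point supported in $I$ with $\pm x_j=1$ and $\norm{x}_\infty\le1$. This takes $2n\binom{n-1}{k-1}\le2n(2en/k)^{k-1}$ calls, which is within the stated bound.

\medskip\noindent$\bullet$ \emph{Lower bound.} We may assume that $M\ge5000$. Let $Q=\lceil4^q\rceil\le5^q$, let $T\ge1$ be the largest integer with $Q^T\le(M/16)^q$, and let $\eta_l=2^{-l}$. Then $kQ^T\le n$ and $\delta Q^{T/q}\le1/16$. Since $Q^{1/q}\ge4$, the sum in~\eqref{eq:condition} is at most
\[
\frac1{16}\sum_{l=1}^T4^{-(l-1)}2^{l}=\frac14\sum_{l=1}^T2^{-l}<\frac14 .
\]
Using $\sum_l2^{-l}\le1$ and $\sum_ll2^{-l}\le2$ in~\eqref{eq:size}, then $Q^{T+1}>(M/16)^q$ and $4e<11$, we get
\begin{equation}
|\cF|\ge\Bigl(\frac{Q^T}{4eQ}\Bigr)^k\ge\Bigl(\frac{(M/16)^q}{4eQ^2}\Bigr)^k\ge\Bigl(\frac{M}{4400}\Bigr)^{qk}.
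\label{eq:family}
\end{equation}
We conclude by Lemma~\ref{le:code}$(ii)$.
\end{proof}

\subsection{Proof of Proposition~\ref{pr:hard}}

\begin{proof}
We use a code family with $T=1$, $Q=\lfloor n/k\rfloor$ and $\eta_1=\eta\in(0,1]$. Since $(e/\eta)^\eta\le e$, inequality~\eqref{eq:size} gives $|\cF|\ge e^{-k}Q^{(1-\eta)k}$.

$(i)$ Take $\eta=(2\delta)^p$. Let $K_0$ be the union of $\{0\}$ and of the rays $\RR_+(x+x')$, for distinct $x,x'\in\cF$, and let $K_x=K_0\cup\RR_+x$. These are closed cones, hence Capra-convex sets by~\S\ref{sec:background}. We check the conditions of Lemma~\ref{le:adversary} for $x\neq x'$.

The vector $x+x'$ has more than $k+\eta k$ nonzero components, each at least~$1$. If $|I|\le k$, it follows that
\[
\norm{(x+x')_{I^c}}_p>(\eta k)^{1/p}=2\delta k^{1/p}\ge\delta\norm{x+x'}_p .
\]
So $K_0$ has no $(k,\delta)$-sparse point. As $K_x\cap K_{x'}=K_0$, condition $(b)$ holds.

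Since $x$ and $x'$ have the same norm, the midpoint of $\varrho(x)$ and $\varrho(x')$ lies between $0$ and $\varrho(x+x')$, hence in~$H_{K_0}$. Points of $H_{K_x}$ and $H_{K_{x'}}$ can be written $y=(1-\lambda)z+\lambda\varrho(x)$ and $y'=(1-\lambda')z'+\lambda'\varrho(x')$, with $z,z'\in H_{K_0}$ and $\lambda,\lambda'\in[0,1]$. If $\lambda=\lambda'=0$, then $y\in H_{K_0}$. Otherwise, $(\lambda'y+\lambda y')/(\lambda+\lambda')$ is a convex combination of $z$, $z'$ and this midpoint. So $(a)$ holds.

$(ii)$ Take $\eta=5\delta$. As $1/q=0$, condition~\eqref{eq:condition} reads $1/5<1/4$, and Lemma~\ref{le:code}$(ii)$ applies.
\end{proof}

\subsection{Proof of Corollary~\ref{co:symmetric} (symmetric source norms)}

\begin{proof}
A symmetric norm is nondecreasing in the absolute values of the components. Let $\varphi(m)=\norm{e_1+\dots+e_m}$ and $\lambda=\inf_m\varphi(m)/m$. Averaging $(|x_i|)_i$ over the permutations of its support gives $\lambda\norm{x}_1\le\norm{x}$, and clearly $\norm{x}\le\norm{x}_1$. Hence $(i)$ means that $\lambda=0$.

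$(i)\Rightarrow(ii)$. Choose $m\ge2$ with $k\varphi(m)/m\le\delta/2$, and run the algorithm with $p=2$ and accuracy~$1/m$. It makes at most $3n(1000m)^{2(k-1)}$ calls and lists some pair $(I,x)$. We have $\norm{x}_1\le k$ and $\norm{x_{I^c}}_\infty\le\norm{x}_2/m\le k/m$. Every state of positive weight has a component~$\pm1$, so $\norm{x}\ge\norm{x}_\infty\ge1/2$. The vector $(m/k)x_{I^c}$ lies in the polytope $\{y:\norm{y}_\infty\le1,\ \norm{y}_1\le m\}$, whose vertices are $m$-sparse with components in $\{0,\pm1\}$. Therefore $\norm{x_{I^c}}\le k\varphi(m)/m\le\delta\norm{x}$.

$(ii)\Rightarrow(iii)$ is immediate.

$(iii)\Rightarrow(i)$. Suppose that $\lambda>0$, and let $\delta=\lambda/10$. A $(k,\delta)$-sparse vector for the source norm is $(k,1/10)$-sparse for~$\ell_1$. Consider the cones of the proof of Lemma~\ref{le:code}$(ii)$, for the family of Proposition~\ref{pr:hard}$(ii)$ at accuracy~$1/10$. They thus satisfy condition $(b)$ of Lemma~\ref{le:adversary} for the source norm. They also satisfy~$(a)$, whose proof holds for any unit ball. Hence $N(n,k,\delta)\ge\frac12e^{-k}\lfloor n/k\rfloor^{k/2}-1$ for $n\ge2k$. For fixed $k>2d$ and large~$n$, this contradicts~$(iii)$.
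\end{proof}

\subsection{Proof of Corollary~\ref{co:helly}}

\begin{proof}
$\bullet$ \emph{Upper bound.} Run the algorithm on the intersection $K$ of the family. Consider one call, with optimal value~$t$, where $t=+\infty$ if the program is infeasible. The convex set
\[
P=\bigl\{x: \norm{x_{I^c}}_p<t,\ \ \norm{x}_1\le k,\ \ x_i/u_i\ge1/2\ \text{ for all } i\in I\bigr\}
\]
is disjoint from~$K$. By Helly's theorem, at most $n+1$ sets among $P$ and the cones have an empty intersection. As all the cones contain~$0$, one of these sets is~$P$. So we can select at most $n$ cones whose intersection misses~$P$.

Let $K'\supseteq K$ be the intersection of the cones selected over all calls. There are at most $3n^2(1000/\delta)^{q(k-1)}$ of them, so by assumption $K'$ contains a nonzero $k$-sparse vector. Every solution found for $K$ is also optimal for~$K'$, and every infeasible program remains infeasible. The run is thus a valid run on~$K'$, and Theorem~\ref{th:algorithm}$(ii)$ shows that the list is nonempty. Its vectors are $(k,\delta)$-sparse and belong to~$K$.

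\medskip\noindent$\bullet$ \emph{Lower bound.} Here $M=1/\delta$. Since $h(n,k,\delta)\ge1$, we may assume that $M\ge5000$. Take the family $\cF$ of~\S\ref{sec:proof_main} and, for each $x\in\cF$, the convex cone generated by $\cF\setminus\{x\}$. Any $|\cF|-1$ of these cones share a member of~$\cF$. Suppose that all of them share a $(k,\delta)$-sparse vector~$z$, scaled so that its components sum to~$k$. Then $z\in\co(\cF\setminus\{x\})$ for every $x\in\cF$, which contradicts Lemma~\ref{le:code}$(i)$ for $x=x_z$. Hence $h(n,k,\delta)\ge|\cF|$, and we conclude by~\eqref{eq:family}.
\end{proof}

\end{document}
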